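# Box-Shaped Probabilistic Tubes under Two Matrix Measure Bounds via Stochastic Resetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set erosion verifies the safety of a nonlinear stochastic system by enclosing its deviation from the noise-free trajectory in a ball. The radius grows as $\sqrt n$ with the state dimension, even if each constraint involves only one coordinate. We ask how narrow a box can take the place of this ball. We consider Itô systems with diffusion bounded by $\sigma$, whose drift has Euclidean matrix measure at most $c$ and maximum-norm matrix measure at most $\gamma\ge c$. For a class of convex test functions, the deviation of a randomly chosen coordinate is dominated by a scalar Ornstein–Uhlenbeck process with rate $\gamma$ that is reset to zero at rate $2(\gamma-c)$. This comparison is sharp as $n\to\infty$ and yields a non-asymptotic probabilistic tube. For contractive systems ($c<0$, $\gamma>c$), a fixed probability level, and horizons ranging from a sufficiently large multiple of $\log n$ to $n^{o(1)}$, we determine the worst-case width of the box. Its order is $\sqrt{\log n}$ for $\gamma<0$, $\log n$ for $\gamma=0$, and $n^{\gamma/(2(\gamma-c))}$ for $\gamma>0$. In the first two cases we also find the exact leading constant.

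## I. Introduction

Safety requirements for large systems are usually imposed on individual components, such as the velocity of each mass in a chain or the state of each node in a network. Liu, Jafarpour and Chen [1] verify such requirements by set erosion. They construct a probabilistic tube (PT) that contains the deviation of the stochastic trajectory from its deterministic counterpart, and then check the deterministic system on a safe set shrunk by this tube. Their construction averages the moment generating function over the unit sphere, so the tube is a ball with radius of order $\sqrt n$. Every constraint is therefore charged for the noise in all $n$ components.

The same dependence appears in the mean-square bound of [2], the containment estimates of [3], the single-time bound of [4], and the recent ellipsoidal tubes of [5]. For a linear system with additive noise it is avoidable. Each coordinate is Gaussian, so at a fixed time a box of width of order $\sqrt{\log n}$ suffices. A nonlinear drift, however, can turn noise into a systematic displacement and carry it to a single coordinate.

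The maximum-norm matrix measure is a standard tool for deterministic coordinatewise bounds [6]. On the stochastic side, concentration bounds exist for stochastic approximation with an operator that contracts in a given norm [7]. The discretization bias of Langevin algorithms has also been bounded in the maximum norm under sparsity assumptions [8]. To our knowledge, the worst-case coordinatewise deviation under the two matrix measure bounds has not been determined. In particular, many systems contract in the Euclidean norm without contracting in the maximum norm.

In this paper, we add to the assumptions of [1] a bound $\gamma$ on the maximum-norm matrix measure. It may be positive and is at least the Euclidean bound $c$. We show that the two bounds combine into one scalar process, a linear diffusion with Poisson resetting, which dominates the coordinates on average (Theorem 1). This gives a PT whose cross-section is a box plus a ball (Theorem 2). A nearest-neighbor chain, with gains that grow with $n$, attains the comparison as $n\to\infty$ (Theorem 3). The same chain gives lower bounds that match the three width laws in the abstract (Theorem 4).

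Several ingredients are classical. Splitting a vector at a threshold comes from interpolation theory [9] and the theory of completely accretive operators [10]. Truncated squares were used as test functions by Bentkus [11]. Comparing diffusions through convex test functions goes back at least to Hajek [12], and the splitting of the horizon follows [1]. Diffusion with resetting was studied by Evans and Majumdar [13] and, in a potential, by Pal [14]. Our extremal chain resembles the ordered particle systems of rank-based models [15]. The contribution here is to identify the reset process as the worst case and to derive sharp tubes from it.

Section II states the problem. Sections III and IV establish the comparison and the tube, and Section V proves their tightness. Section VI gives a discrete-time comparison, and Section VII an application.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(r)$ for the centered Euclidean ball of radius $r$, and $\mathcal Q(s)=[-s,s]^n$. Distances to sets are Euclidean. The symbols $\oplus$ and $\ominus$ denote Minkowski sum and difference, $a^\pm=\max(\pm a,0)$, and $G$ is a standard normal variable. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio stays between positive constants. Finally,
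$$v_a(t)=\int_0^te^{2ar}\,dr .$$

## II. Safety Verification with Coordinatewise Constraints

### A. Nonlinear Stochastic Dynamics

Consider the continuous-time (CT) system and its noise-free version
$$dX_t=f(X_t,d_t,t)\,dt+g_t(X_t)\,dW_t,\qquad \dot x_t=f(x_t,d_t,t). \tag{1}$$
They share the initial state in $\mathbb R^n$ and the disturbance $d_t$. We assume that $f$ is $C^1$ in $x$ and that the usual Lipschitz and linear growth conditions hold. The constants in those conditions do not enter our bounds. The deviation is $S_t=X_t-x_t$.

The Euclidean and maximum-norm matrix measures are
$$\mu_2(A)=\max_{\|z\|=1}\langle z,Az\rangle,\qquad \mu_\infty(A)=\max_i\Big(A_{ii}+\sum_{j\ne i}|A_{ij}|\Big).$$

**Assumption 1.** There are constants $c\le\gamma$ and $\sigma>0$ such that, for all $x,d,t$,

1. $\mu_2(D_xf(x,d,t))\le c$;
2. $\mu_\infty(D_xf(x,d,t))\le\gamma$;
3. $g_t(x)g_t(x)^\top\preceq\sigma^2I_n$.

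Conditions 1 and 3 are those of [1]. The requirement $c\le\gamma$ can always be met by increasing $\gamma$.

### B. Box-Shaped Probabilistic Tube

**Definition II.1 (Box width).** Fix $c,\gamma,\sigma$. The worst-case box width $w_n(T,\delta)$ is the infimum of all $w$ such that every $n$-dimensional system satisfying Assumption 1 obeys
$$\mathbb P\big(S_t\in\mathcal Q(w),\ \forall t\le T\big)\ge1-\delta .$$

**Problem 1.** Construct a computable box-shaped PT, and determine how $w_n(T,\delta)$ grows with $n$.

## III. Comparison with a Reset Process

### A. The Reset Process

Set
$$\lambda=2(\gamma-c)\ge0 .$$
Let $Y$ be the scalar process that starts at $0$, follows $dY_t=\gamma Y_t\,dt+\sigma\,dB_t$ for a Brownian motion $B$, and jumps to $0$ at the times of an independent Poisson process of rate $\lambda$. Conditioning on the last reset gives
$$Y_t\overset{d}{=}\sigma\sqrt{v_\gamma(t\wedge\zeta)}\;G, \tag{2}$$
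where $\zeta$ is exponential with rate $\lambda$ and independent of $G$. We take $\zeta=\infty$ if $\lambda=0$. Thus $|Y_t|$ is stochastically increasing in $t$, and $\mathbb EY_t^2=\sigma^2v_c(t)$. When $c<0$, formula (2) also defines $Y_\infty$.

For a continuous function $\psi$ of at most quadratic growth, the expectation of $\psi(Y_\tau)$ from the initial state $y$ is
$$u(\tau,y)=e^{-\lambda\tau}\,\mathbb E\psi\big(e^{\gamma\tau}y+\sigma\sqrt{v_\gamma(\tau)}\,G\big)+\int_0^\tau\lambda e^{-\lambda r}\,\mathbb E\psi\big(\sigma\sqrt{v_\gamma(r)}\,G\big)\,dr. \tag{3}$$
For $\tau>0$ this function is smooth and solves
$$u_\tau=\tfrac{\sigma^2}{2}u_{yy}+\gamma yu_y+\lambda\big(u(\tau,0)-u\big). \tag{4}$$

### B. Coordinatewise Energy Functions

**Definition III.1.** For $s\ge0$, let $\psi_s(y)=\big((|y|-s)^+\big)^2$. The class $\mathcal F$ consists of the functions
$$\psi=a+\int_{[0,\infty)}\psi_s\,\nu(ds),$$
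where $a\ge0$ and $\nu$ is a nonnegative measure that is finite on bounded sets.

A nonnegative even $C^2$ function belongs to $\mathcal F$ if its second derivative is nonnegative and nondecreasing on $[0,\infty)$. To see this, take $\nu([0,s])=\psi''(s)/2$. Examples are $|y|^p$ for $p\ge2$ and $\cosh(\rho y)$. The average $\frac1n\sum_i\cosh(\rho z_i)$ is the energy function of [1] with the sphere replaced by the $2n$ signed coordinate directions. Note also that
$$\sum_i\psi_s(z_i)=\operatorname{dist}(z,\mathcal Q(s))^2 .$$

The next lemma explains why resetting appears.

**Lemma III.1.** If $\mu_2(A)\le c$ and $\mu_\infty(A)\le\gamma$, then for all $\psi\in\mathcal F$ and $z\in\mathbb R^n$,
$$\sum_i\psi'(z_i)(Az)_i\le\sum_i\Big[\gamma z_i\psi'(z_i)+\lambda\big(\psi(0)-\psi(z_i)\big)\Big]. \tag{5}$$

*Proof.* Both sides are linear in $\psi$ and vanish on constants, so it suffices to take $\psi=\psi_s$. Write $z=p+q$, where $p_i$ is $z_i$ clipped to $[-s,s]$. Then $\psi_s'(z_i)=2q_i$.

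If $q_i\ne0$, then $p_i=s\operatorname{sign}(q_i)$. Since $|p_j|\le s$ for all $j$, the bound on $\mu_\infty$ gives $q_i(Ap)_i\le\gamma s|q_i|$. The left side of (5) therefore satisfies
$$2\langle q,Aq\rangle+2\langle q,Ap\rangle\le\sum_i\big(2cq_i^2+2\gamma s|q_i|\big).$$
The $i$th term on the right side of (5) is $2\gamma(s+|q_i|)|q_i|-2(\gamma-c)q_i^2$, which is the same expression. ∎

### C. The Comparison Theorem

**Theorem 1.** Under Assumption 1, for every $T\ge0$ and $\psi\in\mathcal F$,
$$\frac1n\sum_{i=1}^n\mathbb E\,\psi(S_{T,i})\le\mathbb E\,\psi(Y_T). \tag{6}$$

*Proof.* By Tonelli's theorem it suffices to take $\psi=\psi_s$. Define $u$ by (3). It is nonnegative and even in $y$. Since $2\gamma-\lambda=2c$, for $\tau>0$ we have
$$u_{yy}(\tau,y)=2e^{2c\tau}\,\mathbb P\big(|e^{\gamma\tau}y+\sigma\sqrt{v_\gamma(\tau)}\,G|>s\big). \tag{7}$$
This is nondecreasing in $|y|$, so $u(\tau,\cdot)\in\mathcal F$.

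The deviation satisfies
$$dS_t=A_tS_t\,dt+g_t(X_t)\,dW_t,\qquad A_t=\int_0^1D_xf(x_t+rS_t,d_t,t)\,dr .$$
Matrix measures are convex, so $A_t$ satisfies the hypotheses of Lemma III.1. Consider
$$U_t=\sum_iu(T-t,S_{t,i}). \tag{8}$$
For $t<T$, Itô's formula gives $U$ the drift
$$\sum_i\Big[-u_\tau+u_y\,(A_tS_t)_i+\tfrac12(gg^\top)_{ii}\,u_{yy}\Big],$$
with derivatives evaluated at $(T-t,S_{t,i})$. By (4), (5), $u_{yy}\ge0$ and $(gg^\top)_{ii}\le\sigma^2$, this drift is nonpositive.

Hence $U$ is a nonnegative local supermartingale, and it is continuous on $[0,T]$. Fatou's lemma gives $\mathbb EU_T\le U_0=n\,\mathbb E\psi_s(Y_T)$. ∎

For $\psi(y)=y^2$, inequality (6) is the familiar bound $\mathbb E\|S_T\|^2\le n\sigma^2v_c(T)$. The other test functions limit how unevenly this total can be shared among the coordinates.

## IV. Box-Shaped Probabilistic Tube of CT Systems

The supermartingale (8) also controls the whole trajectory, with Gaussian dependence on the probability level.

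**Theorem 2.** Let Assumption 1 hold. Given $T>0$, $\delta\in(0,1)$, $s\ge0$ and an integer $N\ge1$, define
$$r=\sqrt{n\,\mathbb E\psi_s(Y_T)}+\sigma\sqrt{2v_c(T)\log(N/\delta)} . \tag{9}$$
Then
$$\mathbb P\Big(S_t\in e^{c^-T/N}\big(\mathcal Q(s)\oplus\mathcal B(r)\big),\ \forall t\le T\Big)\ge1-\delta .$$
In particular, $w_n(T,\delta)\le e^{c^-T/N}(s+r)$.

*Proof.* Take $u$ and $U$ from the preceding proof.

*1) Fluctuations of the energy.* A nonnegative function $\varphi$ on $\mathbb R$ with $\varphi''\le M$ satisfies $(\varphi')^2\le2M\varphi$. This follows by minimizing its quadratic Taylor upper bound. Hence (7) gives $u_y^2\le4e^{2c\tau}u$, and
$$d\langle U\rangle_t\le4\sigma^2e^{2c(T-t)}U_t\,dt .$$
Fix $\varepsilon>0$. By Itô's formula and concavity, $\sqrt{U_t+\varepsilon}-\sqrt{U_0+\varepsilon}$ is bounded above by a continuous martingale that starts at zero and has total quadratic variation at most $\sigma^2v_c(T)$. Applying the exponential martingale inequality and letting $\varepsilon\to0$, we get, for $a>0$,
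$$\mathbb P\Big(\sup_{t\le T}\sqrt{U_t}>\sqrt{U_0}+a\Big)\le\exp\Big(-\frac{a^2}{2\sigma^2v_c(T)}\Big). \tag{10}$$

*2) From energy to distance.* Jensen's inequality in (3), together with $\gamma\ge c$, gives
$$u(\tau,y)\ge e^{-\lambda\tau}\psi_s(e^{\gamma\tau}y)=\Big(\big(e^{c\tau}|y|-se^{(c-\gamma)\tau}\big)^+\Big)^2\ge\psi_s(e^{c\tau}y).$$
Therefore
$$\operatorname{dist}\big(e^{c(T-t)}S_t,\mathcal Q(s)\big)\le\sqrt{U_t}. \tag{11}$$

*3) Splitting the horizon.* Apply (10) and (11) with terminal times $t_k=kT/N$, $k=1,\dots,N$, each with failure probability $\delta/N$. Both $v_c(t)$ and $\mathbb E\psi_s(Y_t)$ increase with $t$. So, with probability at least $1-\delta$,
$$e^{c(t_k-t)}S_t\in\mathcal Q(s)\oplus\mathcal B(r)\quad\text{for all }k\text{ and all }t\in[t_{k-1},t_k].$$
This set is convex and contains the origin, and $e^{-c(t_k-t)}\le e^{c^-T/N}$. The claim follows. ∎

For $c\ge0$ one takes $N=1$. The choice $s=0$ gives $r=\sigma\sqrt{v_c(T)}\big(\sqrt n+\sqrt{2\log(N/\delta)}\big)$, a ball of the same order as in [1]. As $s$ increases, the dimension-dependent term of $r$ decays with the tail of $Y_T$.

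## V. Tightness of the Comparison and the Tube

Throughout this section $c,\gamma,\sigma$ are fixed and $n\to\infty$.

**Theorem 3.** For every fixed $T>0$ and $\psi\in\mathcal F$,
$$\lim_{n\to\infty}\ \sup\ \frac1n\sum_i\mathbb E\psi(S_{T,i})=\mathbb E\psi(Y_T),$$
where the supremum is over the $n$-dimensional systems satisfying Assumption 1.

**Theorem 4.** Let $\gamma>c$ and fix $\delta\in(0,1)$.

(a) For fixed $T>0$, we have $w_n(T,\delta)\sim\sigma\sqrt{2v_\gamma(T)\log n}$.

(b) Suppose that $c<0$, $T_n\ge1+\lambda^{-1}\log n$ and $\log T_n=o(\log n)$. Then
$$w_n(T_n,\delta)\ \begin{cases}\ \sim\ \sigma\sqrt{\dfrac{\log n}{|\gamma|}}, & \gamma<0,\\[3mm] \ \sim\ \dfrac{\sigma\log n}{2\sqrt{|c|}}, & \gamma=0,\\[3mm] \ \asymp\ n^{\theta},\quad \theta=\dfrac{\gamma}{2(\gamma-c)}, & \gamma>0.\end{cases}$$

If $\gamma=c$, the system $f(x)=cx$, $g=\sigma I_n$ gives equality in (6), which proves Theorem 3 in that case. From now on we assume $\lambda>0$.

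### A. An Extremal Chain

Let $\phi_K$ be a nonincreasing Lipschitz $C^1$ function with $\phi_K(0)=0$ and $|\phi_K(y)-Ky^-|\le1/K$. Set $g=\sigma I_n$, $X_0=0$, and
$$f_i(x)=\gamma x_i-\lambda i\,(x_i-x_{i+1})+\phi_K(x_i-x_{i+1})-\phi_K(x_{i-1}-x_i). \tag{12}$$
Here $x_{n+1}=0$, and the last term is absent for $i=1$. The noise-free trajectory is identically zero.

The linear part $Ax$ of (12) has $\mu_\infty(A)\le\gamma$. Summation by parts gives
$$\langle x,Ax\rangle=c\|x\|^2-\frac\lambda2\sum_ii\,(x_i-x_{i+1})^2 ,$$
so $\mu_2(A)\le c$. The Jacobian of the remaining part is symmetric and diagonally dominant with nonpositive diagonal, so both of its measures are nonpositive. Thus (12) satisfies Assumption 1 for every $K$.

As $K\to\infty$, the nonlinear terms force the coordinates to stay ordered. The limit is the process $z$ in the cone $z_1\ge\dots\ge z_n\ge z_{n+1}=0$ that starts at zero and solves
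$$dz_i=(\gamma z_i-\lambda ih_i)\,dt+\sigma\,dW_i+d\Lambda_i-d\Lambda_{i-1},\qquad h_i=z_i-z_{i+1}. \tag{13}$$
Here $\Lambda_0\equiv0$, and each $\Lambda_i$ is continuous, nondecreasing, and increases only when $h_i=0$.

Equation (13) describes normal reflection in a convex domain with Lipschitz coefficients, so it has a unique strong solution by Tanaka's theorem [16]. All moments of $z$ are finite, because the reflection terms do not contribute to $d\|z\|^2$.

**Lemma V.1.** For fixed $n$, the trajectories of (12) converge to $z$ as $K\to\infty$, almost surely and uniformly on bounded time intervals. For every $1$-Lipschitz function $F$,
$$\operatorname{Var}F(z(t))\le\sigma^2v_c(t). \tag{14}$$

The proof is in Appendix A. By this lemma and Fatou's lemma, it suffices to prove the lower bounds of Theorems 3 and 4 for $z$.

### B. A Reverse Comparison

The chain imitates resetting as long as its gaps $h_i$ are small. We quantify this in two regimes:

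- **(R1)** $T$ is fixed;
- **(R2)** $\gamma=0$ and $T=\lambda^{-1}\log n$.

In both regimes, $e^{\gamma^+T}$ and $v_c(T)$ are bounded and $T=O(\log n)$. Below, $n\ge3$, and $C$ denotes constants that depend only on $c,\gamma,\sigma$ and, in (R1), on $T$.

**Lemma V.2.** For $0<\varepsilon\le1$, let $\Gamma_\varepsilon=\sum_{i:\,h_i>\varepsilon}ih_i$. In (R1) and (R2),
$$\mathbb E\int_0^T\Gamma_\varepsilon\,dt\le C\varepsilon^{-4}\log^6n .$$

The proof is in Appendix B.

**Proposition 1.** Let $\psi$ be positive, even, convex and $C^2$, with $\psi''$ bounded and $|\psi'|\le\min(1,\psi\log n)$. In (R1) and (R2),
$$\mathbb E\sum_i\psi(z_i(T))\ge\Big(1-\frac{C}{\log n}\Big)\,n\,\mathbb E\psi(Y_T)-C\log^{18}n . \tag{15}$$

*Proof.* Define $u$ by (3). It is even and convex in $y$. For $y\ge0$ and $\tau\le T$,
$$0\le u_y\le e^{\gamma^+T}\min(1,u\log n). \tag{16}$$
Let $m(t)=\mathbb E\sum_iu(T-t,z_i(t))$. The reflection terms in Itô's formula vanish, because $d\Lambda_i$ is carried by $\{z_i=z_{i+1}\}$ and $u_y(\tau,0)=0$. Moreover, for any function $\varphi$,
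$$\sum_i\big(\varphi(z_i)-\varphi(0)\big)=\sum_ii\big(\varphi(z_i)-\varphi(z_{i+1})\big). \tag{17}$$
Using (4), (13) and (17), and suppressing the time argument of $u$, we obtain
$$m'(t)=-\lambda\,\mathbb E\,\mathcal E_t,\qquad \mathcal E_t=\sum_ii\big[h_iu_y(z_i)-u(z_i)+u(z_{i+1})\big].$$
By convexity, each bracket lies between $0$ and $h_i\big(u_y(z_i)-u_y(z_{i+1})\big)$. In particular, $m(t)\le m(0)$.

Separate the gaps $h_i\le\varepsilon$ from the others. Applying (17) to $u_y$ and then using (16), we find
$$\mathcal E_t\le\varepsilon\sum_iu_y(z_i)+C\Gamma_\varepsilon\le C\varepsilon\log n\sum_iu(z_i)+C\Gamma_\varepsilon .$$
Lemma V.2 now gives
$$m(T)\ge(1-C\varepsilon\log^2n)\,m(0)-C\varepsilon^{-4}\log^6n .$$
Take $\varepsilon=(\log n)^{-3}$ and note that $m(0)=n\,\mathbb E\psi(Y_T)$. ∎

### C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $\psi$ be even, convex and $C^2$, with bounded first and second derivatives. After scaling and adding a constant, it satisfies the hypotheses of Proposition 1. Hence
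$$\liminf_{n\to\infty}\frac1n\mathbb E\sum_i\psi(z_i(T))\ge\mathbb E\psi(Y_T). \tag{18}$$
Every finite even convex function is a pointwise limit of such functions that lie below it and are uniformly bounded below. To obtain them, cap the slope, mollify, and subtract a small constant. So (18) holds for every finite even convex $\psi$, in particular on $\mathcal F$. Theorem 1 gives the opposite inequality. ∎

*Proof of Theorem 4.*

*1) Upper bounds.* Fix $\eta>0$ and apply Theorem 2 with $N=\lceil T/\eta\rceil$, where $T=T_n$ in part (b). The prefactor is at most $e^{c^-\eta}$, and the second term of (9) is $o(\sqrt{\log n})$. It remains to choose $s$. We use (2) and the identity
$$\mathbb E\psi_s(Y)=\int_0^\infty2a\,\mathbb P(|Y|>s+a)\,da .$$

- In part (a), set $V=\sigma^2v_\gamma(T)$. In part (b) with $\gamma<0$, set $V=\sigma^2/(2|\gamma|)$. In both cases $\mathbb E\psi_s(Y_T)\le4Ve^{-s^2/(2V)}$. Take $s=\sqrt{2V\log n}$.

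- In part (b) with $\gamma=0$, the variable $Y_\infty$ has characteristic function $\lambda/(\lambda+\sigma^2\xi^2/2)$. It is therefore Laplace distributed, with
$$\mathbb P(|Y_\infty|>y)=e^{-y/b},\qquad \mathbb E\psi_s(Y_\infty)=2b^2e^{-s/b},\qquad b=\frac{\sigma}{2\sqrt{|c|}}. \tag{19}$$
Take $s=b\log n$.

- In part (b) with $\gamma>0$, put $p=\lambda/\gamma=1/\theta>2$. We have $v_\gamma(\zeta)\le e^{2\gamma\zeta}/(2\gamma)$ and $\mathbb P(e^{\gamma\zeta}>y)\le y^{-p}$. Conditioning on $G$ gives $\mathbb P(|Y_\infty|>y)\le Cy^{-p}$, so $\mathbb E\psi_s(Y_\infty)\le Cs^{2-p}$. Take $s=n^\theta$.

The first term of (9) is $O(1)$ in the first two items and $O(n^\theta)$ in the third. Letting $n\to\infty$ and then $\eta\to0$ proves the upper bounds.

*2) Lower bounds in part (a) and for $\gamma\le0$.* We claim that, in (R1) or (R2), for any sequence $R=R_n\ge2$,
$$n\,\mathbb P(|Y_T|>R+1)\ge\log^{19}n\ \text{ for large }n\quad\Longrightarrow\quad\mathbb P\big(z_1(T)>R-2\big)\to1 . \tag{20}$$
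Set $\rho=\log n$ and
$$\psi(y)=\rho^{-1}\log\big(1+e^{\rho(y-R)}+e^{-\rho(y+R)}\big).$$
This function satisfies the hypotheses of Proposition 1, because $a/(1+a)\le\min(1,\log(1+a))$ for $a\ge0$. It also satisfies
$$(|y|-R)^+\le\psi(y)\le\frac2n+\psi_{R-2}(y).$$
For the second inequality, note that $\psi(y)\le2/n$ when $|y|\le R-1$, and that $\psi(y)\le(|y|-R)^++1$ everywhere.

Let $\xi=\operatorname{dist}(z(T),\mathcal Q(R-2))$. By (15), $\mathbb E\xi^2\to\infty$. By the Cauchy–Schwarz inequality and (14),
$$\mathbb P(\xi=0)\le\frac{\operatorname{Var}\xi}{\mathbb E\xi^2}\to0 .$$
Since $z_1$ is the largest coordinate, this proves (20).

For fixed $T$, formula (2) gives
$$\mathbb P(|Y_T|>y)\ge e^{-\lambda T}\,\mathbb P\big(\sigma\sqrt{v_\gamma(T)}\,|G|>y\big).$$
So (20) applies with $R=(1-\eta)\sigma\sqrt{2v_\gamma(T)\log n}$ for every $\eta\in(0,1)$. This proves (a). The width $w_n$ is nondecreasing in the horizon, so letting $T\to\infty$ in (a) gives the lower bound in (b) for $\gamma<0$.

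For $\gamma=0$, use (R2). There $\mathbb P(\zeta>T)=1/n$, so $\mathbb P(|Y_T|>y)\ge e^{-y/b}-1/n$. Thus (20) applies with $R=(1-\eta)b\log n$.

*3) Lower bound for $\gamma>0$.* Let $m_k(t)=\mathbb E\sum_{i\le k}z_i(t)$ and $m_{n+1}=m_n$. Sum (13) over $i\le k$ and drop the nonnegative term $d\Lambda_k$. This gives
$$dm_k\ge\big[(\gamma-\lambda)m_k+\lambda k\,(m_{k+1}-m_k)\big]\,dt .$$
The second term is the generator of a Yule process with birth rates $\lambda k$, stopped at $n$. Started from $1$, that process has reached $n$ by time $t$ with probability $(1-e^{-\lambda t})^{n-1}$. Its semigroup and all the $m_k$ are nonnegative, so variation of constants yields
$$m_1(1+t)\ge e^{(\gamma-\lambda)t}(1-e^{-\lambda t})^{n-1}m_n(1).$$
By (18) with $\psi(y)=|y|$, there is $a>0$ such that $m_n(1)\ge an$ for large $n$. Taking $t=\lambda^{-1}\log n$ gives
$$\mathbb Ez_1(1+\lambda^{-1}\log n)\ge\frac ae\,n^\theta .$$
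By (14), the variance is at most $\sigma^2/(2|c|)$. Chebyshev's inequality completes the proof. ∎

**Remark V.1.** Each lower bound concerns the first coordinate at a single time. The corresponding erosion depth is therefore needed even when the safe set is one half-space. Since $\theta\to1/2$ as $\gamma\to\infty$, the assumptions of [1] alone admit no box of width $O(n^{\alpha})$ with $\alpha<1/2$ over these horizons.

**Remark V.2.** The gains in (12) grow with $n$, as Assumption 1 allows. Chains with uniformly bounded gains may admit narrower tubes.

## VI. Comparison for DT Systems

Resetting also appears for the discrete-time (DT) system $X_{t+1}=f(X_t,d_t,t)+w_t$. Again $S_t$ denotes the deviation from the noise-free trajectory.

**Proposition 2.** Let $f$ be $L_2$-Lipschitz in $x$ for the Euclidean norm and $L_\infty$-Lipschitz for the maximum norm, with $0<L_2\le L_\infty$. Suppose that $\mathbb E[\varphi(w_{t,i})\mid\text{past}]\le\mathbb E\varphi(\sigma G)$ for all $t$, $i$ and convex $\varphi$. Define
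$$Y_0=0,\qquad Y_{t+1}=L_\infty\chi_tY_t+\sigma G_t,$$
where the $G_t$ are standard normal, the $\chi_t$ are Bernoulli with mean $\pi=(L_2/L_\infty)^2$, and all are independent. Then (6) holds for every integer $T\ge0$ and every $\psi\in\mathcal F$.

*Proof.* Write $\beta=f(x+z)-f(x)$, suppressing $d_t$ and $t$. Split $z=p+q$ as in Lemma III.1. Then $f(x+p)-f(x)\in\mathcal Q(L_\infty s)$ and $\|f(x+z)-f(x+p)\|\le L_2\|q\|$. Consequently,
$$\sum_i\psi_{L_\infty s}(\beta_i)\le L_2^2\|q\|^2=\pi\sum_i\psi_{L_\infty s}(L_\infty z_i).$$
By monotone convergence we may assume that the measure $\nu$ of $\psi$ is finite. As in (7), the function $\bar\psi(y)=\mathbb E\psi(y+\sigma G)$ lies in $\mathcal F$ with finite measure. The noise assumption and the last inequality give
$$\mathbb E\Big[\sum_i\psi(S_{t+1,i})\,\Big|\,\text{past}\Big]\le\sum_i\big[\pi\bar\psi(L_\infty S_{t,i})+(1-\pi)\bar\psi(0)\big].$$
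The bracket is the transition operator of $Y$ applied to $\psi$, and it again lies in $\mathcal F$. Induction on $T$ completes the proof. ∎

## VII. Application to Safety Verification

Let $\mathcal K=e^{c^-T/N}\big(\mathcal Q(s)\oplus\mathcal B(r)\big)$ be the set in Theorem 2. As in the set-erosion strategy of [1], suppose that every admissible noise-free trajectory stays in $\mathcal C\ominus\mathcal K$ on $[0,T]$. Then the stochastic system stays in the safe set $\mathcal C$ with probability at least $1-\delta$. If $\mathcal C$ is a box, each face moves inward by $e^{c^-T/N}(s+r)$.

The critical case $\gamma=0$ arises in pinned consensus networks,
$$f_i(x,d)=\sum_{j\sim i}\varphi_{ij}(x_j-x_i)-k_ix_i+d_i .$$
Assume $\varphi_{ji}(y)=-\varphi_{ij}(-y)$, $\varphi_{ij}'\ge a_{ij}=a_{ji}>0$ and $k_i\ge0$. Suppose also that the graph is connected and that some $k_i$ is positive. Then $\mu_\infty(D_xf)\le0$, with equality as soon as one node is unpinned. The Euclidean bound holds with $-c>0$ equal to the smallest eigenvalue of the $a$-weighted Laplacian plus $\operatorname{diag}(k_i)$.

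For $n\ge2$, take $s=b\log(n/2)$ in Theorem 2. By (19), it suffices to erode each coordinate constraint by
$$e^{|c|T/N}\,\frac{\sigma}{2\sqrt{|c|}}\Big(\log\frac n2+2+2\sqrt{\log\frac N\delta}\Big).$$
For $n=10^4$, $c=-1/2$, $\sigma=1$, $T=100$, $\delta=10^{-3}$ and $N=2000$, this depth is below $13.2$. With the same system parameters, the ball of [1] has radius above $100$ at time $T$.

## VIII. Conclusion

Under bounds on the Euclidean and maximum-norm matrix measures, a reset Ornstein–Uhlenbeck process gives the worst-case coordinate average of every test function in $\mathcal F$ as the dimension grows. The comparison yields a computable box-shaped PT. For contractive systems over the horizons of Theorem 4, the sign of the maximum-norm bound decides whether the necessary erosion grows as $\sqrt{\log n}$, as $\log n$, or as a power of $n$. The leading constant in the power-law case remains open.

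## Appendix

### A. Proof of Lemma V.1

This is the classical penalization method [17]. We give the details for our penalty. Fix $n$, a horizon $T$ and a Brownian path. Since $\mu_2(D_xf)\le c$, replacing $\phi_K(y)$ by $Ky^-$ changes the trajectory by $O(1/K)$. We make this replacement.

Define the invertible matrix $J$ by $(Jx)_i=x_i-x_{i+1}$, and let $P(x)=\frac12\|(Jx)^-\|^2$. The drift is then $Ax-K\nabla P(x)$. The map $\nabla P$ is $4$-Lipschitz, and $\|\nabla P\|^2\ge2\kappa P$ for some $\kappa>0$.

Drive $X$ and $z$ by the same path. Since $h_i\ge0$ and $h_i\,d\Lambda_i=0$,
$$\tfrac12\,d\|X-z\|^2\le c\|X-z\|^2dt+\sum_i(JX)_i^-\,d\Lambda_i. \tag{21}$$
Because $(JX)_i^-\le2\|X-z\|$, inequality (21) bounds $X$ on $[0,T]$ uniformly in $K$. The paths $V_t=\sigma W_t+\int_0^tAX_r\,dr$ therefore have a common modulus of continuity $\omega$.

Fix $\eta>0$ and $t\le T$, and set $t_0=(t-\eta)^+$. On $[t_0,t]$, the path $\tilde X_r=X_r-(V_r-V_{t_0})$ has derivative $-K\nabla P(X_r)$ and stays within $\omega(\eta)$ of $X_r$. Hence
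$$\frac{d}{dr}P(\tilde X_r)\le-\kappa KP(\tilde X_r)+8K\omega(\eta)^2 .$$
It follows that
$$P(\tilde X_t)\le e^{-\kappa K\eta}P(X_{t_0})+8\omega(\eta)^2/\kappa .$$
This also holds when $t_0=0$, since $P(X_0)=0$. Letting $K\to\infty$ and then $\eta\to0$ shows that $\sup_{t\le T}P(X_t)\to0$. Now (21) gives $X\to z$ uniformly.

For (14), shift $W$ by $\int_0^\cdot k_r\,dr$. This moves $X_t$ by at most
$$\sigma\int_0^te^{c(t-r)}\|k_r\|\,dr\le\sigma\sqrt{v_c(t)}\,\|k\|_{L^2}.$$
The same bound holds for the limit $z(t)$. The Gaussian Poincaré inequality then gives (14). ∎

### B. Proof of Lemma V.2

By (2) and (19), in both regimes there is $\rho_0>0$ such that $\mathbb E\cosh(\rho_0Y_t)\le C$ for all $t\le T$. Theorem 1, Lemma V.1 and Fatou's lemma give $\mathbb Ee^{\rho_0z_1(t)}\le Cn$. So there is a level $\beta_n=C\log n$ such that, for all $t\le T$,
$$\mathbb E\big[z_1\mathbf 1_{\{z_1>\beta_n\}}\big]\le\frac1n,\qquad \mathbb E\big[z_1+z_1^3\big]\le C\log^3n. \tag{22}$$

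Set $h_{n+1}=0$ and
$$H=\sum_ih_i^3,\qquad \mathcal D=\sum_i(i+1)(h_i-h_{i+1})^2(2h_i+h_{i+1}).$$
Apart from reflection, the gap $h_i$ has drift $\gamma h_i-\lambda ih_i+\lambda(i+1)h_{i+1}$. Its quadratic variation grows at rate at most $2\sigma^2$. Reflection can only decrease $H$, because $\Lambda_i$ increases $h_i$ only when $h_i=0$, while it decreases the adjacent gaps.

The identity $3x^2y=2x^3+y^3-(x-y)^2(2x+y)$ gives
$$3\sum_ih_i^2\big((i+1)h_{i+1}-ih_i\big)=2H-h_1^3-\mathcal D .$$
We also have $\sum_ih_i=z_1$, $0\le H\le z_1^3$, and $H=0$ at time zero. Itô's formula and (22) therefore yield
$$\lambda\,\mathbb E\int_0^T\mathcal D\,dt\le\mathbb E\int_0^T\big(|3\gamma+2\lambda|\,z_1^3+6\sigma^2z_1\big)\,dt\le C\log^4n. \tag{23}$$

For each $k$, the Cauchy–Schwarz inequality gives
$$h_k^2\le\sum_{i\ge k}|h_i-h_{i+1}|(h_i+h_{i+1})\le\sqrt{2z_1\mathcal D/k}.$$
Thus $h_k>\varepsilon$ forces $k\le2z_1\mathcal D/\varepsilon^4$. Using $\sum_ih_i=z_1$ once more,
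$$\Gamma_\varepsilon\le\min\big(2z_1^2\mathcal D\varepsilon^{-4},\,nz_1\big)\le2\beta_n^2\varepsilon^{-4}\mathcal D+nz_1\mathbf 1_{\{z_1>\beta_n\}}.$$
Take expectations, integrate over $[0,T]$, and apply (22) and (23). ∎
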